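# Calibrated Forecasting and the Speed of Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster predicts the next state of an arbitrary finite-state process. Kalai, Lehrer and Smorodinsky showed that his errors vanish exactly when he is calibrated under all next-period checking rules. This paper finds the quantitative form of their theorem.

Let $r$ be a rate no faster than that of the law of the iterated logarithm, with $r(x)$ nonincreasing and $\sqrt x\,r(x)$ nondecreasing. If under every rule the average discrepancy after $n$ checks is almost surely $O(r(n))$, then the $n$-th largest error is almost surely $O(r(n/\log\log n))$. No bound of smaller order is valid. When $r$ has eventually monotone elasticity, calibration and merging at rate $r$ are equivalent if and only if $\log(1/r(n))=O(\log n/\log\log\log n)$. Any nonmeager family of rules can replace the family of all rules, and the least size of a family that forces merging is the cardinal $\mathrm{non}(\mathcal M)$.

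## 1. Introduction

A forecaster's track record can be observed, but the accuracy of his probabilities cannot. Anyone who infers the second from the first faces three questions: (1) How much accuracy does a given level of empirical performance certify? (2) When is nothing lost in the inference? (3) How many tests does it require?

This paper answers these questions for the next-period forecasts of a general finite-state process. Accuracy is expressed by merging, an idea due to Blackwell and Dubins (1962), in the next-period form of Kalai and Lehrer (1994). Performance is expressed by calibration, due to Dawid (1982, 1985). The main theorem of Kalai, Lehrer and Smorodinsky (1996, 1999; henceforth KLS) states that a forecast merges to the truth if and only if it passes all short-run checking rules. That theorem does not distinguish fast convergence from slow convergence.

We attach a rate to each side. A forecast is *calibrated at rate $r$* if, under every short-run rule, its average discrepancy after $n$ checks is $O(r(n))$. It *merges at rate $r$* if its $n$-th largest error is $O(r(n))$. For the rates of Definition 3, which range from constants to $\sqrt{\log\log n/n}$, we prove the following implications.

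$$
\begin{array}{c}
\text{merging at rate } r\\
\Downarrow\\
\text{calibration at rate } r\\
\Downarrow\\
\text{passing a nonmeager family of rules at rate } r\\
\Downarrow\\
\text{merging at rate } r(n/\log\log n)
\end{array}
$$

The rate in the last line cannot be replaced by any of smaller order, even if all rules are passed and the truth is a fair coin (Theorem 1). Among rates with eventually monotone elasticity, the diagram closes into an equivalence exactly for those no faster than $n^{-O(1/\log\log\log n)}$ (Theorem 2). So the KLS equivalence survives at the rates $1/\log n$ and $e^{-\sqrt{\log n}}$, and it breaks at every power rate $n^{-\alpha}$, $0<\alpha<1/2$. It is restored at all our rates if the inspector may use a separate rule for each sample size (Theorem 3).

### Rates in the Learning and Calibration Literatures

Sandroni and Smorodinsky (1999) relate the speed of merging to absolute continuity. Foster, Rakhlin, Sridharan and Tewari (2011) bound the calibration error that a forecaster can guarantee against a family of rules of limited complexity. Our question is what speed of merging a given speed of calibration implies. We know of no earlier answer.

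One consequence concerns learning. If a player's beliefs are calibrated at rate $n^{-\alpha}$, $0<\alpha<1/2$, then almost surely they err by more than $\varepsilon$ in only
$$o\big(\varepsilon^{-1/\alpha}\log\log(1/\varepsilon)\big)$$
periods as $\varepsilon\to0$. No compatibility between beliefs and truth is assumed.

### Sufficient Families of Checking Rules

KLS ask which subfamilies of rules can do the work of all rules. Lehrer (2001) and Sandroni, Smorodinsky and Vohra (2003) show that an uninformed forecaster who randomizes can pass any countable family. Noguchi (2015) uses countable families of conditioning rules to characterize the sets of distributions with which a single forecast can merge.

We show that every nonmeager family forces merging, whatever the truth, and we determine the least cardinality of a family that does so (Theorem 4). Dekel and Feinberg (2006), Olszewski and Sandroni (2009) and Belot (2013) apply Baire category to sets of outcomes. We apply it to sets of rules, which is closer to the work of Keogh and Petersen (1958) on typical subsequences of a fixed sequence.

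### Connections with Online Commitment

An inspector does not know in advance which size of error will turn out to be too frequent, and checks spent on small errors dilute the evidence from large ones. He must therefore commit to one size. Awerbuch, Azar, Fiat and Leighton (1996) showed that committing to one of many options costs a factor logarithmic in their number. We borrow their idea of geometrically increasing commitment probabilities. About $\log n$ scales compete in our problem, which explains the factor $\log\log n$.

## 2. Forecasting Rules

Let $\Omega$ be a finite set of states containing $0$ and $1$. An outcome is a sequence $(\omega_1,\omega_2,\ldots)\in\Omega^\infty$, and $\omega^t$ is its history of length $t\ge0$. The truth $\mu$ and the forecast $\tilde\mu$ each assign to every history a distribution of the next state, written $\mu(\cdot|\omega^t)$ and $\tilde\mu(\cdot|\omega^t)$. The symbol $\mu$ also denotes the induced distribution on $\Omega^\infty$. "Almost surely" always refers to $\mu$, and constants in $O(\cdot)$ may depend on the outcome and on the checking rule.

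The *error* in period $t$ is
$$\delta_t=\max_{A\subset\Omega}\big[\mu(A|\omega^t)-\tilde\mu(A|\omega^t)\big].$$
Let $A^*(\omega^t)$ be a maximizer. By taking complements, $\delta_t$ also bounds the absolute difference on every $A$.

Logarithms are natural. We write $\ell(x)=\log\log(x+16)$, so that $\ell\ge1$.

## 3. Checking Rules and Calibration

**Definition 1** (Dawid (1985), KLS): A *short-run checking rule*, or simply a *rule*, is a pair $(C,D)$ of functions of the history, with $C(\omega^t)\in\{0,1\}$ and $D(\omega^t)\subset\Omega$.

The rule checks in the periods $\tau_1<\tau_2<\cdots$ in which $C=1$. Its *score* after $n$ checks is
$$S_n=\sum_{i=1}^n\Big[I\big(\omega_{\tau_i+1}\in D(\omega^{\tau_i})\big)-\tilde\mu\big(D(\omega^{\tau_i})\,|\,\omega^{\tau_i}\big)\Big].$$
Asymptotic statements about a rule refer to outcomes along which it checks infinitely often.

**Definition 2:** $\tilde\mu$ *passes* a rule if $S_n/n\to0$ almost surely. It is *calibrated* if it passes every rule.

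Let $M_n$ be the score that the truth itself would receive, and write $S_n=M_n+B_n$. The bias $B_n$ satisfies
$$|B_n|\le\sum_{i\le n}\delta_{\tau_i},\tag{1}$$
and a check with $D=A^*$ in period $t$ adds exactly $\delta_t$ to it.

If terms with $\tau_i=\infty$ are set to zero, $M_n$ is a martingale with increments in $[-1,1]$. The maximal form of the inequality of Azuma (1967) gives
$$\mu\Big(\max_{n\le2^j}|M_n|\ge2\sqrt{2^j\log j}\Big)\le 2j^{-2}.\tag{2}$$
Hence, by the Borel–Cantelli lemma,
$$M_n=O\big(\sqrt{n\,\ell(n)}\big)\quad\text{almost surely.}\tag{3}$$
For a fair coin this order is exact, so no faster rate can be demanded in general.

### 3.1 Rates and Families of Rules

**Definition 3:** A *rate* is a function $r:(0,\infty)\to(0,\infty)$ such that $r(x)$ is nonincreasing, $\sqrt x\,r(x)$ is nondecreasing, and $\sqrt{\ell(x)/x}=O(r(x))$ as $x\to\infty$. It is *regular* if, for large $x$, it is continuously differentiable and its elasticity $\eta(x)=-xr'(x)/r(x)$ is monotone.

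A rate need only be specified for large $x$, since it can be extended by a constant. Regular rates include $1$, $1/\log x$, $e^{-\sqrt{\log x}}$, $x^{-\alpha}$ for $0<\alpha<1/2$, and $\sqrt{\log\log x/x}$. Every rate satisfies
$$r(y)\le r(x)\le\sqrt{y/x}\;r(y)\qquad(x\le y).\tag{4}$$

**Definition 4:** $\tilde\mu$ *passes a rule at rate $r$* if $S_n/n=O(r(n))$ almost surely. It is *calibrated at rate $r$* if it passes every rule at rate $r$.

The set of rules is a countable product of finite sets, and we give it the product topology. It is then a Cantor space. A basic open set is obtained by fixing a rule on all histories shorter than some $T$.

A family of rules is *meager* if it is a countable union of nowhere dense sets, and *residual* if its complement is meager. Every nonmeager family meets every residual one. By Baire's theorem, the family of all rules is nonmeager.

## 4. Merging and Calibration

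**Definition 5** (Kalai and Lehrer (1994)): $\tilde\mu$ *merges* to $\mu$ if $\delta_t\to0$ almost surely.

The speed of merging has to be measured with some care.

**Example 1:** Let $\mu$ be a fair coin. Let the forecast be exact except in periods $t_1<t_2<\cdots$, with error $2^{-k-1}$ in period $t_k$. By (1) and (3) it is calibrated at every rate. Yet the $t_k$ may grow arbitrarily fast, so calibration yields no vanishing bound on $\delta_t$ as a function of $t$.

We therefore rank the errors by size. Put
$$\delta_n^*=\sup_{t_1<\cdots<t_n}\ \min_i\delta_{t_i}.$$
Then $\delta_n^*>\varepsilon$ if and only if at least $n$ periods have error above $\varepsilon$, and $\lim_n\delta_n^*=\limsup_t\delta_t$.

**Definition 6:** For a positive sequence $v$, $\tilde\mu$ *merges at rate $v$* if $\delta_n^*=O(v(n))$ almost surely.

**Theorem 1:** *Let $r$ be a rate.*

*(a) If $\tilde\mu$ merges to $\mu$ at rate $r$, then it is calibrated at rate $r$.*

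*(b) If $\tilde\mu$ passes at rate $r$ all rules in some nonmeager family, in particular if it is calibrated at rate $r$, then*
$$\delta_n^*=O\big(r(n/\ell(n))\big)\quad\text{almost surely.}$$
*If $r$ is regular and its elasticity has a positive limit, $O$ may be replaced by $o$.*

*(c) For every positive sequence $v(n)=o\big(r(n/\ell(n))\big)$ there is a forecast of a fair coin that is calibrated at rate $r$ and satisfies $\limsup_n\delta_n^*/v(n)=\infty$ almost surely.*

Thus calibration at rate $n^{-\alpha}$, $0<\alpha<1/2$, gives $\delta_n^*=o\big((\log\log n/n)^\alpha\big)$. Calibration at rate $\sqrt{\log\log n/n}$ gives $\delta_n^*=o(\log\log n/\sqrt n)$. Neither $o(\cdot)$ can be replaced by a prescribed sequence of smaller order.

The proof has two parts: a strategy for the inspector (Lemma 1 and Proposition 1), and a forecast that defeats all inspectors (Lemma 2). Lemma 1 is a version of the commitment argument of Awerbuch et al. (1996).

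**Lemma 1:** *Let $\rho>1$, and let $(L_j)$ be finitely many positive integers with $\sum_j\rho^{1-L_j}\le1/2$. Consider a list of distinct pairs $(j,i)$, $1\le i\le L_j$, in which every $(j,i)$ with $i\ge2$ is preceded by $(j,i-1)$. Call $(j,i)$ good if $(j,i+1)$ is in the list. Assign to $(j,i)$ a half-open interval of length $\rho^{i-L_j}$, and lay these intervals end to end from $0$ in the order of the list.*

*If some pair $(j,L_j)$ is in the list, then the intervals of the good pairs cover a part of $[0,1)$ of length at least $1/(2\rho)$.*

**Proof:** The pair $(j,L_j)$ has length $1$, so there is a first pair $P$ at which the total length reaches $1$. Among the pairs up to and including $P$, those with $i=1$ have total length at most $1/2$. Those with $i\ge2$ therefore have total length at least $1/2$.

Replace each of the latter by $(j,i-1)$. The resulting pairs are distinct and good, and their total length is at least $1/(2\rho)$. They come strictly before $P$, so their intervals lie in $[0,1)$. ∎

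**Proposition 1:** *Fix $\mu$, $\tilde\mu$ and a rate $r$. There is a residual family of rules, each of which checks infinitely often along every outcome and satisfies, almost surely,*
$$\limsup_n\frac{S_n}{n\,r(n)}\ \ge\ \Lambda:=\sup_{K=1,2,\ldots}\ \limsup_n\frac{\delta_n^*}{r(Kn/\ell(n))}.$$

**Proof:** Fix a rational $\lambda>0$ and a positive integer $K$. Let $E$ be the event that $\delta_n^*>\lambda r(Kn/\ell(n))$ for infinitely many $n$. For $j\ge2$ put
$$\varepsilon_j=\lambda r(2^j),\qquad L_j=\Big\lceil\frac{\log j}{8K}\Big\rceil,\qquad\rho=e^{16K}.$$
Then $\rho^{1-L_j}\le\rho j^{-2}$. By Definition 3, $\varepsilon_j$ is bounded and $2^j\varepsilon_j^2\to\infty$, so also $2^j\varepsilon_j\to\infty$.

*Step 1: on $E$, for every $s$, there are infinitely many $j$ such that $\delta_t>\varepsilon_j$ in at least $L_j2^j$ periods $t\ge s$.*

Take a large $n$ with $\delta_n^*>\lambda r(Kn/\ell(n))$, and define $j$ by $2^{j-1}<Kn/\ell(n)\le2^j$. At least $n$ periods have error above $\varepsilon_j$, and $j\to\infty$ with $n$. Since $n\ge2^{j-1}/K$, we have $\ell(n)\ge\frac12\log j$ for large $j$. Hence, for large $j$,
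$$n\ge\frac{2^j\log j}{4K}\ge L_j2^j+s.$$

For the remaining steps, let $G_m^T$ be the event that for some $n\ge m$,
$$\tau_n<T\quad\text{and}\quad S_n\ge(1-1/m)\,\lambda\,n\,r(n).$$
This event is determined by $\omega^T$ and by the values of the rule on histories shorter than $T$. It increases with $T$.

*Step 2: fix $m$. Let $h$ be a history of length $s$ with $\mu(h)>0$ and $\mu(E|h)\ge1/2$, and let a rule be given on histories shorter than $s$. It can be defined on $h$ and its continuations, up to some time $T$, so that $\mu(G_m^T|h)\ge c:=1/(16\rho)$.*

Choose $j_0$ so large that $2^{j_0}\ge m$, $\sum_{j\ge j_0}\rho^{1-L_j}\le1/2$, and, for all $j\ge j_0$,
$$\frac{4m^2}{2^j\varepsilon_j^2}\le\frac1{16\rho},\qquad\Big(1-\frac1{2m}\Big)2^j\varepsilon_j-s\ge\Big(1-\frac1m\Big)(2^j+s)\varepsilon_j.\tag{5}$$
By Step 1 we can then choose $j_1$ and $T$ so that the following has probability at least $1/4$ given $h$: for some $j\in[j_0,j_1]$, at least $L_j2^j$ periods in $[s,T)$ have error above $\varepsilon_j$.

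For each $j\in[j_0,j_1]$, divide the periods in $[s,T)$ with $\delta_t>\varepsilon_j$ into consecutive batches of $2^j$ periods, the last possibly incomplete. For $i\le L_j$, enter $(j,i)$ in a list in the first period of the $i$-th batch, breaking ties in the order of $j$. The pairs entered in period $t$, and their intervals in Lemma 1, are determined by $\omega^t$. The batch of a good pair is complete.

For $u\in[0,1)$, consider the rule that waits for the pair whose interval contains $u$, checks $A^*$ in every period of that pair's batch, and makes no other check in $[s,T)$. Apply Lemma 1 and average over $u$. For some $u$, this rule checks a complete batch with probability at least $\frac14\cdot\frac1{2\rho}=\frac1{8\rho}$ given $h$. Fix such a $u$.

Let $W$ be the sum of the increments of $M$ over the checks in $[s,T)$. Condition on the history at which a pair is selected. This history determines $j$, and given it, $W$ has mean zero and variance at most $2^j$. By Chebyshev's inequality and (5), the event $W<-2^j\varepsilon_j/(2m)$ has conditional probability at most $1/(16\rho)$.

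So with probability at least $c$ given $h$, the batch is complete and $W\ge-2^j\varepsilon_j/(2m)$. At the end of the batch the total number $n$ of checks lies in $[2^j,2^j+s]$. The checks before period $s$ contribute at least $-s$ to the score. Therefore, by (5) and $r(n)\le r(2^j)$,
$$S_n\ge\Big(1-\frac1{2m}\Big)2^j\varepsilon_j-s\ge\Big(1-\frac1m\Big)\lambda\,n\,r(n).$$

*Step 3: any rule given on histories shorter than some time can be extended, up to some time $T$, so that $\mu(E\setminus G_m^T)<1/m$.*

Let $p$ be the infimum of $\mu(E\setminus G_m^T)$ over all such finite extensions. Given $\theta>0$, take an extension with $\mu(E\setminus G_m^T)<p+\theta$. For $s\ge T$, let $F$ be the set of outcomes outside $G_m^T$ with $\mu(E|\omega^s)\ge1/2$. By Lévy's zero-one law, for large $s$ the symmetric difference of $F$ and $E\setminus G_m^T$ has probability below $\theta$.

Make no checks in $[T,s)$. Then apply Step 2 at each of the finitely many histories of length $s$ and positive probability in $F$. Complete the rule without further checks up to a common time $T'$. We obtain
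$$p\le\mu(E\setminus G_m^{T'})\le(1-c)\mu(F)+\theta\le(1-c)(p+2\theta)+\theta.$$
Letting $\theta\to0$ gives $p=0$.

*Step 4: conclusion.* The set of rules with $\mu(E\setminus G_m^T)<1/m$ for some $T$ is open, and by Step 3 it is dense. Take a rule that belongs to these sets for all $m$. The events $G_m=\bigcup_TG_m^T$ decrease in $m$, so $\mu(E\setminus\bigcap_mG_m)=0$. Thus $\limsup_nS_n/(nr(n))\ge\lambda$ almost surely on $E$.

Now intersect over the countably many pairs $(\lambda,K)$. Intersect also with the residual set of rules that, for infinitely many $t$, check after every history of length $t$. Whenever $\Lambda>\lambda$, the event $E$ occurs for some $K$, and the proposition follows. ∎

The case $r\equiv1$ already contains the KLS equivalence, in the form of an identity.

**Corollary 1:** *For every rule, $\limsup_n|S_n|/n\le\limsup_t\delta_t$ almost surely. For a residual family of rules, which depends on $\mu$ and $\tilde\mu$, checking never stops and equality holds almost surely.*

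**Proof:** The inequality follows from (1) and (3). For $r\equiv1$ we have $\Lambda=\limsup_t\delta_t$. ∎

We turn to the forecaster's side. The forecast below presents its errors in rounds, small errors first, and ends each round at an unpredictable time. An inspector who invests in one round almost always sees it end too soon. By then he has made too many checks to profit from the later rounds of that stage.

**Lemma 2:** *Let $r$ be a rate, and let $\mathcal X_1,\mathcal X_2,\ldots$ be unbounded sets of positive numbers. There are $X_j\in\mathcal X_j$, with $L_j:=\lfloor\ell(X_j)/(2j)\rfloor\ge2$, and a forecast of a fair coin with the following properties.*

*(i) For every rule, $\sum_{i\le n}\delta_{\tau_i}=o(nr(n))$ almost surely. In particular, the forecast is calibrated at rate $r$.*

*(ii) Almost surely, for every large $j$ there is an integer $b$ with*
$$\sqrt{X_j}\le b\le L_jb\le X_j\quad\text{and}\quad\delta^*_{L_jb}\ge r(b)/j.$$

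**Proof:** Put $R_j=j2^{jL_j}$. Choose the $X_j$ successively so that $L_j\ge2$, $\sqrt{X_j}\ge4X_{j-1}$ for $j\ge2$, and
$$L_j\big\lceil\sqrt{X_j}\,\big\rceil(4L_j^2)^{R_j}\le X_j.$$
This is possible because $R_j\le j\sqrt{\log(X_j+16)}$, so that for fixed $j$ we have $R_j\log(4L_j^2)=o(\log X_j)$ as $X_j\to\infty$. Define the batch sizes
$$b_{j,k}=\big\lceil\sqrt{X_j}\,\big\rceil(4L_j^2)^{R_j-k},\qquad k=1,\ldots,R_j.$$

Write $a(x)=xr(x)$. By (4), $a(x)\le\sqrt{x/y}\;a(y)$ for $x\le y$. Any two batch sizes, from the same stage or not, differ by a factor of at least $4$. Consequently
$$a(b_{j,k+1})\le\frac{a(b_{j,k})}{2L_j},\qquad\sum_{(j,k):\,b_{j,k}\le n}a(b_{j,k})\le2a(n).\tag{6}$$

The forecast runs through stages $j$, beginning with any $j$ for which $r(1)/j\le1/2$. Stage $j$ consists of rounds $k=1,\ldots,R_j$, in this order. Round $(j,k)$ repeats the following at most $L_j$ times.

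- A *lottery* of $j$ tosses is held, during which the forecast is exact. Unless all $j$ tosses are $1$, the round ends.
- If all are $1$, a *batch* of $b_{j,k}$ periods follows. In each of them the forecast probability of $1$ is $\frac12-r(b_{j,k})/j$.

The current position in this scheme is a function of the history, so this defines a forecast.

Given the past, a round of stage $j$ contains $L_j$ batches with probability $2^{-jL_j}$. The probability that no round of the stage does so is at most $e^{-j}$. The Borel–Cantelli lemma gives (ii).

To prove (i), fix a rule. Let $\kappa_j$ be the first $k$ for which the rule makes $b_{j,k}$ checks in the batches of round $(j,k)$, with $\kappa_j=\infty$ if there is none. The period of the check that reaches this count is a stopping time and lies inside a batch. Given the history at that time, the round continues to another batch with probability at most $2^{-j}$. So almost surely, for all large $j$, every round with $k\le\kappa_j$ contains at most $2b_{j,k}$ checks in its batches.

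Fix such an outcome, and fix $J$ beyond the exceptional stages. Stages before $J$ contribute a bounded amount to $\sum_{i\le n}\delta_{\tau_i}$. Every round of a stage $j\ge J$ belongs to at least one of three classes.

1. *Rounds with $b_{j,k}\ge n$.* Each check contributes at most $r(n)/J$. The first $n$ checks therefore contribute at most $a(n)/J$.

2. *Rounds with $b_{j,k}<n$ and $k\le\kappa_j$.* Each such round contributes at most $2a(b_{j,k})/J$. By (6), the total is at most $4a(n)/J$.

3. *Rounds with $k>\kappa_j$.* If one of the first $n$ checks falls in such a round, then $b_{j,\kappa_j}\le n$. By (6), all such rounds of stage $j$ together contribute at most
$$\frac1J\sum_{k>\kappa_j}L_j\,a(b_{j,k})\le\frac{a(b_{j,\kappa_j})}J\,L_j\sum_{i\ge1}(2L_j)^{-i}\le\frac{a(b_{j,\kappa_j})}J.$$
Summing over stages and using (6) again gives at most $2a(n)/J$.

Hence $\sum_{i\le n}\delta_{\tau_i}\le7a(n)/J+O(1)$. Since $a(n)\to\infty$ and $J$ can be taken arbitrarily large, the sum is $o(a(n))$. Calibration at rate $r$ follows from (1) and (3). ∎

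**Proof of Theorem 1:** (a) By (1) and (4),
$$|B_n|\le\sum_{i\le n}\delta_i^*=O\Big(r(n)\sum_{i\le n}\sqrt{n/i}\Big)=O(nr(n)).\tag{7}$$
By (3) and Definition 3, $M_n=O(nr(n))$ as well.

(b) The family contains one of the rules of Proposition 1, so $\Lambda<\infty$ almost surely. Taking $K=1$ gives the first assertion.

If $\eta(x)\to\alpha>0$, then $r(Kx)/r(x)\to K^{-\alpha}$. Thus $\limsup_n\delta_n^*/r(n/\ell(n))\le\Lambda K^{-\alpha}$ for every $K$, and the second assertion follows.

(c) Apply Lemma 2, letting $\mathcal X_j$ be the set of $X$ such that $v(n)\le j^{-2}r(n/\ell(n))$ for all $n\ge\sqrt X$. Take $b$ as in (ii) and put $n=L_jb$. Since $n\le X_j$ and $L_j\ge\ell(X_j)/(4j)$, we have $n/\ell(n)\ge b/(4j)$. By (4), $r(n/\ell(n))\le2\sqrt j\,r(b)$. Therefore
$$\frac{\delta_n^*}{v(n)}\ge\frac{r(b)/j}{2j^{-3/2}\,r(b)}=\frac{\sqrt j}2\longrightarrow\infty.\qquad∎$$

Theorem 1 gives the loss in going from calibration to merging. We next identify the regular rates at which there is none.

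**Theorem 2:** *Let $r$ be a regular rate. Calibration at rate $r$ and merging at rate $r$ are equivalent for all $\mu$ and $\tilde\mu$ if and only if*
$$\log\frac1{r(n)}=O\Big(\frac{\log n}{\log\log\log n}\Big).\tag{8}$$

**Proof:** Put $\varphi(y)=-\log r(e^y)$. This function is nondecreasing, and $\varphi'(y)=\eta(e^y)$ for large $y$. Condition (8) says that $\varphi(y)=O(y/\log\log y)$. We claim that it is equivalent to $\varphi'(y)=O(1/\log\log y)$, that is, to
$$\eta(x)\log\ell(x)=O(1).\tag{9}$$
One direction follows by integration. For the other, monotonicity of $\varphi'$ in either direction gives $\varphi'(y)\le2[\varphi(2y)-\varphi(y/2)]/y$ for large $y$.

Suppose (9) holds. For large $n$,
$$\log\frac{r(n/\ell(n))}{r(n)}=\int_{n/\ell(n)}^n\eta(x)\frac{dx}x\le\log\ell(n)\max_{[\sqrt n,\,n]}\eta=O(1).$$
The equivalence then follows from parts (a) and (b) of Theorem 1.

Suppose (9) fails, and let $\eta_*(X)=\min_{[\sqrt X,X]}\eta$. For large $X$ this equals $\eta(X)$ or $\eta(\sqrt X)$, according to the direction of monotonicity. In both cases $\limsup_{X\to\infty}\eta_*(X)\log\ell(X)=\infty$.

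For fixed $j$, $\log\lfloor\ell(X)/(2j)\rfloor\sim\log\ell(X)$. We may therefore apply Lemma 2 with $X_j$ chosen so that $\eta_*(X_j)\log L_j\ge2\log j$. For $b$ as in (ii) and $n=L_jb$,
$$\frac{r(b)}{r(n)}\ge L_j^{\eta_*(X_j)}\ge j^2,$$
so $\delta_n^*/r(n)\ge j$. The forecast is calibrated at rate $r$ but does not merge at that rate. ∎

The loss arises because a single running average has to serve all sample sizes. It disappears when the sample sizes are kept apart.

**Definition 7:** A *battery* is a sequence of rules. Let $S^j$ be the score of the $j$-th rule after $2^j$ checks, with $S^j=0$ if it makes fewer. The forecast *passes the battery at rate $r$* if $S^j=O(2^jr(2^j))$ almost surely.

**Theorem 3:** *For every rate $r$, $\tilde\mu$ merges to $\mu$ at rate $r$ if and only if it passes every battery at rate $r$.*

**Proof:** Apply (2) to the $j$-th rule. By the Borel–Cantelli lemma, the martingale part of $S^j$ is almost surely $O(\sqrt{2^j\log j})=O(2^jr(2^j))$. If $\tilde\mu$ merges at rate $r$, then (7) bounds the bias, and the battery is passed.

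Conversely, suppose $\tilde\mu$ does not merge at rate $r$. By (4), $Z_j=\delta^*_{2^j}/r(2^j)$ is unbounded on an event $F$ of positive probability. Choose $j_1<j_2<\cdots$ so that
$$\mu\big(F\cap\{Z_j\le k\text{ for all }j_k\le j<j_{k+1}\}\big)\le2^{-k}.$$
For $j_k\le j<j_{k+1}$, let the $j$-th rule check $A^*$ whenever $\delta_t>k\,r(2^j)$. Almost surely on $F$, for every large $k$, one of these rules makes $2^j$ checks and has bias above $k2^jr(2^j)$. The battery is failed. ∎

Finally, we count the rules that the KLS theorem needs.

**Definition 8:** A family of rules is *sufficient* if, for all $\mu$ and $\tilde\mu$, passing every rule in the family implies merging.

The cardinal $\mathrm{non}(\mathcal M)$ is the least size of a nonmeager subset of the Cantor space. It is uncountable, and it is consistent with the usual axioms of set theory that it is smaller than the continuum. We use the following characterization (Bartoszyński (1987); see Bartoszyński and Judah (1995), Section 2.4): *given fewer than $\mathrm{non}(\mathcal M)$ functions from a countable set to $\mathbb N$, there is one function that agrees with each of them at only finitely many points.*

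**Theorem 4:** *Every nonmeager family of rules is sufficient. For every family of size less than $\mathrm{non}(\mathcal M)$, there are a deterministic $\mu$ and a forecast that does not merge to $\mu$, although $S_n=O(\sqrt n)$ under every rule in the family. Hence the least size of a sufficient family is $\mathrm{non}(\mathcal M)$.*

**Proof:** The first assertion follows from Corollary 1.

Take a family of size less than $\mathrm{non}(\mathcal M)$. Write $|h|$ for the length of a history $h$, and $h0^k$ for $h$ followed by $k$ zeros. For a rule $(C,D)$ in the family and $1\le i\le|h|+1$, let $k_C(h,i)$ be the $i$-th smallest $k\ge0$ with $C(h0^k)=1$, or $0$ if there is no such $k$.

A standard coding argument produces one function that avoids all these values. Fix bijections $\pi_h:\mathbb N\to\mathbb N^{|h|+1}$, and let $f_C(h,i)$ be the $i$-th coordinate of $\pi_h(k_C(h,i))$. Choose $f$ agreeing with each $f_C$ at only finitely many points, and put
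$$g(h)=\pi_h^{-1}\big(f(h,1),\ldots,f(h,|h|+1)\big).$$
If $g(h)=k_C(h,i)$, then $f(h,i)=f_C(h,i)$. So for each rule in the family and all but finitely many $h$, the number $g(h)$ differs from every $k_C(h,i)$.

Let $h_0$ be the empty history, and let $h_{q+1}=h_q0^{g(h_q)}1$. Let $\mu$ be concentrated on the outcome that extends all $h_q$. The forecast is exact except after the histories $h_q0^{g(h_q)}$, where it gives probability $1/2$ to each of $0$ and $1$. It does not merge.

Fix a rule in the family. For large $q$, if it checks after $h_q0^{g(h_q)}$, then it has already checked after at least $|h_q|+1\ge q+1$ of the histories $h_q0^k$ with $k<g(h_q)$. Hence only $O(\sqrt n)$ of its first $n$ checks fall in periods of error. The other checks contribute zero to the score, since $\mu$ is deterministic. Thus $S_n=O(\sqrt n)$. ∎

## 5. Concluding Remarks

### Attentive Rules

KLS define weak calibration by means of attentive rules, which almost surely check with positive lower density. Here the quantitative equivalence has no loss. A forecast passes all attentive rules at rate $r$ if and only if, almost surely,
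$$\frac1T\sum_{t<T}\delta_t=O(r(T)).$$
For necessity, check $A^*$ in every period and use (3). For sufficiency, an attentive rule has $n\le\tau_n+1=O(n)$. By (1), $|B_n|=O\big((\tau_n+1)\,r(\tau_n+1)\big)=O(nr(n))$, and (3) applies again. The factor $\log\log n$ is thus tied to sparse checking.

### Long-Run Rules

Our results concern next-period events and make no claim about strong merging. Rules with unbounded horizons need some restriction on overlap, which the 1996 version of KLS does not impose. Without one, the truth itself can fail.

For a fair coin, check the event $\{\omega_{2^{k+1}}=1\}$ in every period $t$ with $2^k\le t<2^{k+1}$. The true forecast is always $1/2$, and this block of checks changes the score by $\pm2^{k-1}$. The average score therefore does not tend to zero.

### The Scope of the Inference

All our bounds are asymptotic, with constants that depend on the outcome. They do not provide a test for a finite sample.

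The residual family of Proposition 1 depends on the truth. A nonmeager family can be fixed in advance and contains a suitable rule for every truth, but the inspector does not know which member it is. By Theorem 4, he cannot avoid this by moving to a family of size less than $\mathrm{non}(\mathcal M)$, unless he restricts the possible truths or forecasts.

## References

Awerbuch, B., Y. Azar, A. Fiat and T. Leighton (1996), "Making Commitments in the Face of Uncertainty: How to Pick a Winner Almost Every Time," *Proceedings of the 28th ACM Symposium on Theory of Computing*, 519–530.

Azuma, K. (1967), "Weighted Sums of Certain Dependent Random Variables," *Tôhoku Mathematical Journal*, 19, 357–367.

Bartoszyński, T. (1987), "Combinatorial Aspects of Measure and Category," *Fundamenta Mathematicae*, 127, 225–239.

Bartoszyński, T. and H. Judah (1995), *Set Theory: On the Structure of the Real Line*, A K Peters.

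Belot, G. (2013), "Failure of Calibration is Typical," *Statistics and Probability Letters*, 83, 2316–2318.

Blackwell, D. and L. Dubins (1962), "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics*, 33, 882–886.

Dawid, A. P. (1982), "The Well-Calibrated Bayesian," *Journal of the American Statistical Association*, 77, 605–610.

Dawid, A. P. (1985), "Calibration-Based Empirical Probability," *Annals of Statistics*, 13, 1251–1273.

Dekel, E. and Y. Feinberg (2006), "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies*, 73, 893–906.

Foster, D. P., A. Rakhlin, K. Sridharan and A. Tewari (2011), "Complexity-Based Approach to Calibration with Checking Rules," *Proceedings of the 24th Conference on Learning Theory*.

Kalai, E. and E. Lehrer (1994), "Weak and Strong Merging of Opinions," *Journal of Mathematical Economics*, 23, 73–86.

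Kalai, E., E. Lehrer and R. Smorodinsky (1996, 1999), "Calibrated Forecasting and Merging," Discussion Paper 1144R, Northwestern University, revised August 1996; *Games and Economic Behavior*, 29, 151–169.

Keogh, F. R. and G. M. Petersen (1958), "A Universal Tauberian Theorem," *Journal of the London Mathematical Society*, 33, 121–123.

Lehrer, E. (2001), "Any Inspection is Manipulable," *Econometrica*, 69, 1333–1347.

Noguchi, Y. (2015), "Merging with a Set of Probability Measures: A Characterization," *Theoretical Economics*, 10, 411–444.

Olszewski, W. and A. Sandroni (2009), "A Nonmanipulable Test," *Annals of Statistics*, 37, 1013–1039.

Sandroni, A. and R. Smorodinsky (1999), "The Speed of Rational Learning," *International Journal of Game Theory*, 28, 199–210.

Sandroni, A., R. Smorodinsky and R. Vohra (2003), "Calibration with Many Checking Rules," *Mathematics of Operations Research*, 28, 141–153.
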